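# Optimal Memoryless Methods for Stochastic Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian gradient descent (SHGD) stores only its iterate and draws two independent samples per step. We ask whether the second sample is needed, and whether it could be used better. We answer both questions for memoryless methods, whose steps are arbitrary nonlinear, randomized and time-varying functions of the derivatives of freshly sampled games. With one sample per step, the optimal decay exponent of the last-iterate mean squared error on bilinear games is $1/2$, and consensus optimization attains it. With two samples the rate is $1/k$, and SHGD is asymptotically minimax within a factor of two. On our hard instances even its leading constant is optimal. With $\tau\ge2$ samples, the best error exceeds the statistical limit by a factor $\Theta(1+(\kappa^2-1)/(\tau-1))$, where $\kappa$ is the stochastic condition number. The lower bounds follow from a new inequality for the entropy of the iterate.

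## 1 Introduction

This paper studies the stochastic bilinear game

$$
\min_{x_1}\max_{x_2}\ \mathbb E_i\big[x_1^\top b_i+x_1^\top \mathbf A_ix_2+c_i^\top x_2\big]. \tag{1}
$$

Let $\xi_i$ be the signed gradient of the sampled game, $\mathbf J_i$ its Jacobian, and $\xi=\mathbb E_i\xi_i$. Loizou et al. (2020) solve (1) by stochastic gradient descent on the Hamiltonian $\mathcal H=\frac12\|\xi\|^2$ of Balduzzi et al. (2018). Their main device is the unbiased estimator

$$
\nabla\mathcal H_{i,j}=\tfrac12\big[\mathbf J_i^\top\xi_j+\mathbf J_j^\top\xi_i\big],\qquad i,j\text{ independent}, \tag{2}
$$

which gives a last-iterate mean squared error of order $1/k$.

This design has two costs. It needs a second sample. It also multiplies the noise of $\xi_j$ by the noise of $\mathbf J_i$, so its error can far exceed what the data allow. Neither cost appears in strongly convex quadratic minimization, where one-sample SGD already has the best worst-case asymptotic error. This raises a question.

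> *Do these costs belong to the Hamiltonian approach, or must every method that keeps only its iterate pay them?*

We show that both are unavoidable for memoryless methods (Definition 3.2).

- **One sample is not enough.** No one-sample method has mean squared error $O(k^{-1/2-\varepsilon})$ on all games, for any $\varepsilon>0$. Consensus optimization with the biased estimator achieves $O(k^{-1/2})$. For the fourth moment of the error, the two bounds match without the $\varepsilon$.
- **The estimator (2) is optimal.** Among two-sample methods, SHGD is asymptotically minimax within a factor of two. On explicit finite families of games, this factor is arbitrarily close to one.
- **Large batches are necessary.** For every batch size $\tau\ge 2$ we determine the best asymptotic error within a factor of three. Statistical efficiency requires $\tau$ of order $\kappa^2$.
- **An entropy inequality.** Our lower bounds assume no linearity, continuity, unbiasedness or step-size schedule. They hold with one variable per player.

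The difficulty is already visible in the scalar game. To move toward the solution, a method must multiply $\xi_i$ by a guess of the sign of $\mathbb E\mathbf A_i$. A guess from the same sample creates a bias when the noise is correlated, and a guess from a few other samples is weak. Gradient descent-ascent needs no guess, but to first order it only rotates, and rotation removes no entropy.

## 2 Further Related Work

The closest negative results concern particular algorithms. Chavdarova et al. (2019) give a bilinear game on which stochastic extragradient diverges. Hsieh et al. (2020, Proposition 1) show that extragradient with equal step-sizes fails for every schedule. Li et al. (2022, Theorem A.2) prove a similar statement for the same-sample variant studied by Mishchenko et al. (2020). Yoon and Loizou (2026) compare the two sampling schemes for extragradient on monotone problems. Golowich et al. (2020) prove last-iterate lower bounds for a whole class of methods, but that class is deterministic, stationary and linear.

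On the positive side, Hsieh et al. (2020) obtain the rate $1/k$ on affine problems with two step-sizes and two independent samples. Central limit theorems for their method appear in arXiv:2612.18494. Li et al. (2022) obtain the rate $1/k$ from one sample per step by averaging the iterates, assuming that the matrix noise and the additive noise are independent.

In reinforcement learning, the need for two samples in estimators like (2) is the double sampling problem of Baird (1995). It is usually avoided by storing a second vector (Sutton et al., 2009). Casalaina-Martin et al. (2017) ask how many observations a loss function needs in order to elicit a statistic. Their question is a static relative of ours, and our methods need not descend any loss. We know of no earlier lower bound that separates batch sizes for general update rules on (1).

Our proof borrows two ideas. The entropy balance with a reversed transition comes from stochastic thermodynamics (Seifert, 2012); see also Touchette and Lloyd (2000) on feedback control. The removal of nuisance directions from a score comes from semiparametric statistics (Bickel et al., 1993; Amari and Kawanabe, 1997). Our upper bounds use standard stochastic approximation arguments.

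## 3 Technical Preliminaries

### 3.1 Stochastic Bilinear Games

Write $x=(x_1,x_2)$ and let $x^*$ solve (1). Then

$$
\xi_i(x)=\mathbf J_i(x-x^*)+\xi_i(x^*),\qquad 
\mathbf J_i=\begin{pmatrix}0&\mathbf A_i\\-\mathbf A_i^\top&0\end{pmatrix},\qquad \mathbb E\,\xi_i(x^*)=0 .
$$

Put $\mathbf A=\mathbb E\mathbf A_i$ and $\mathbf J=\mathbb E\mathbf J_i$. The sample $i$ may have any distribution. Finite sums are discussed in Section 7.

**Definition 3.1.** Fix $0<\mu<L$ and $\sigma>0$, and let $\kappa=L/\mu$. The class $\mathcal G=\mathcal G(\mu,L,\sigma)$ consists of the games (1), in any dimension, in which $\mathbf A$ is square with all singular values at least $\mu$, $\|\mathbf A_i\|\le L$ almost surely, and $\mathbb E\|\xi_i(x^*)\|^2\le\sigma^2$.

The statistical limit after $N$ samples is $\sigma^2/(\mu^2N)$. This is the minimax error when $\mathbf A_i=\mu\mathbf I$ and the noise is Gaussian.

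### 3.2 Memoryless Methods

**Definition 3.2.** A *memoryless $\tau$-sample method* draws $\tau$ fresh independent samples at step $k$ and sets

$$
x^{k+1}=(1-\lambda_k)x^k+\phi_k(\omega^k),\qquad 
\omega^k=\big((\xi_j(x^k),\mathbf J_j)_{j=1}^{\tau},\ \text{a fresh random seed}\big). \tag{3}
$$

Here the $\phi_k$ are arbitrary measurable maps and the $\lambda_k\in[0,1)$ are arbitrary numbers.

The sampled operators are affine, so $\omega^k$ determines them at every displacement from $x^k$. The class therefore contains simultaneous and alternating descent-ascent, both versions of extragradient, proximal and Newton steps, consensus optimization and SHGD. It allows clipping, normalization, weight decay toward a fixed point, and negative step-sizes (Shugart and Altschuler, 2025).

The class excludes momentum, averaging and stored reference points. Some restriction on the direct use of $x^k$ is needed, since an arbitrary measurable rule could store the whole history in its digits.

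In all lower bounds, $x^0$ is uniform on an arbitrary fixed ball. The bounds therefore limit every guarantee that holds uniformly over bounded sets of starting points.

## 4 Hard Games and an Entropy Inequality

### 4.1 The Family of Games

We take one variable per player, normalize $L=1$, and write $\rho=1/\kappa$. A sample is a pair $(a,w)\in\{\pm1\}\times\mathbb R^2$. It represents the game with

$$
\xi_i(x)=\mathbf R\,\big(a(x-x^*)+w\big),\qquad \mathbf R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

For $\nu>2$, let $f(w)\propto(1+\|w\|^2/\nu)^{-(\nu+2)/2}$ be the Student density on $\mathbb R^2$. Its score $s(w)=-\nabla\log f(w)=(\nu+2)w/(\nu+\|w\|^2)$ is bounded and odd, and

$$
\int\|w\|^2f=\frac{2\nu}{\nu-2},\qquad \int s\,w^\top f=\mathbf I,\qquad \int s\,s^\top f=\frac{\nu+2}{\nu+4}\,\mathbf I .
$$

Fix $0<\zeta_0\le\sqrt\nu/(2\nu+4)$. For $\eta\in\{\pm1\}$, $l\in\{1,2\}$ and $\zeta\in\{0,\zeta_0/\tau,2\zeta_0/\tau,\dots,\zeta_0\}$, the game $(\eta,l,\zeta)$ has $x^*=0$ and sample density

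$$
\frac{1+\eta\rho a}{2}\;f(w)\,\big[1+\zeta\,(a-\eta\rho)\,s_l(w)\big]. \tag{4}
$$

The bracket lies in $[\frac12,\frac32]$. In each game,

$$
\mathbb Ea=\eta\rho,\qquad \mathbb Ew=0,\qquad \mathbb E\|w\|^2=\frac{2\nu}{\nu-2},\qquad \|\mathbb E(a-\eta\rho)w\|=\zeta(1-\rho^2). \tag{5}
$$

Thus $\eta$ is the sign of the coupling, and $\zeta$ adds a small correlation. We call the two games with $\zeta=0$ simply $+$ and $-$. We add one more game, called $\circ$, which is the game $+$ with its solution moved to a unit vector $\theta$. Let $\mathcal A$ be the resulting finite family.

Rescaling $x$ and $\xi$ places $\mathcal A$ in any class $\mathcal G(\mu,L,\sigma)$ with $L/\mu=\kappa$. The rescaling preserves Definition 3.2, so we work in the normalized units.

### 4.2 Properties of the Family

At error $e=x-x^*$, the observation $\omega$ is equivalent to the seed together with the pairs $(a_j,y_j)$, where $y_j=a_je+w_j$. Let $q_\alpha(\omega|e)$ be its density in game $\alpha\in\mathcal A$. Note that $q_\circ=q_+$. We write $\bar{\mathbb E}_\alpha$ for expectation under $q_\alpha(\cdot|0)$.

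Call a function $F(\omega,x)$ *tame* if its first two derivatives in $x$ are bounded and $|F(\omega,x+h)-F(\omega,x)|\le C\log(1+\|h\|)$, uniformly in $\omega,x,h$. Every bounded function with two bounded derivatives is tame. Define

$$
\Gamma_2=\kappa^2,\qquad \Gamma_\tau=\max\Big\{1,\frac{\kappa^2-1}{\tau-1}\Big\}\ \ (\tau\ge3),\qquad 
\mathcal I_1=0,\qquad \mathcal I_\tau=\frac{\tau\rho^2}{\Gamma_\tau}\ \ (\tau\ge2).
$$

**Proposition 4.1.** Let $m=\tau(\nu+2)$.

(a) Each $\log q_\alpha(\omega|e)$ is tame, and $C^{-1}(1+\|e\|)^{-m}\le q_\alpha(\omega|e)/q_+(\omega|0)\le C(1+\|e\|)^m$.

(b) There are vectors $c_\alpha\in\mathbb R^2$ and a bounded map $t(\omega)\in\mathbb R^2$, with $\bar{\mathbb E}_\pm t=0$ and $\bar{\mathbb E}_\pm tt^\top\preceq\mathcal I_\tau\mathbf I$, such that

$$
\frac12\sum_{\pm}\nabla_e q_\pm(\omega|0)+\sum_{\alpha\in\mathcal A}c_\alpha\, q_\alpha(\omega|0)=t(\omega)\cdot\frac12\sum_\pm q_\pm(\omega|0). \tag{6}
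$$

Identity (6) says that, on average over the sign, part of a displacement of the iterate looks like a change of the noise distribution. Only the remainder $t$ is useful to a memoryless method. With one sample, nothing remains. The next proposition, our main technical result, makes this precise.

**Proposition 4.2 (Entropy inequality).** Run a memoryless $\tau$-sample method on each game of $\mathcal A$. Let

$$
r_k=\max_\alpha\mathbb E_\alpha\|x^k-x^*\|^2,\qquad r'_k=\max_\alpha\mathbb E_\alpha\|x^k-x^*\|^4\in(0,\infty],
$$

and suppose $r_k\to0$. For all $\delta>0$ and $1<p<m/(m-2)$, there are $k_0$ and $C$ such that for all $K>k_0$,

$$
\log\frac1{r_K}\le C+\sum_{k=k_0}^{K-1}\Big[\frac{1+\delta}{2}\,\mathcal I_\tau\, r_k+C\min\{r_k^p,r_k'\}\Big]. \tag{7}
$$

## 5 Memoryless Hamiltonian Methods

### 5.1 One Sample: Consensus Optimization

We use consensus optimization (Mescheder et al., 2017) with the biased estimator and a vanishing Hamiltonian weight:

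$$
x^{k+1}=x^k-\gamma_k\big[\xi_i(x^k)+\beta_k\mathbf J_i^\top\xi_i(x^k)\big],\qquad 
\gamma_k=\frac{(k+1)^{-3/4}}{\mu},\quad \beta_k=\frac{(k+1)^{-1/4}}{\mu}. \tag{8}
$$

On bilinear games this is also the same-sample form of the double step-size extragradient of Hsieh et al. (2020). The Hamiltonian term damps the noise, while the faster rotation averages out most of its bias.

### 5.2 Two or More Samples: SHGD

For $\tau\ge2$ we average (2) over all pairs in the batch, which gives a U-statistic (Hoeffding, 1948):

$$
x^{k+1}=x^k-\gamma_k\binom\tau2^{-1}\sum_{i<j}\nabla\mathcal H_{i,j}(x^k),\qquad k\gamma_k\to\frac1{\mu^2}. \tag{9}
$$

For $\tau=2$ this is the SHGD of Loizou et al. (2020). An initial phase with a constant step-size is allowed.

## 6 Convergence Analysis

For each regime we state the upper bound and then the lower bound. The upper bounds hold for any bounded $x^0$. The hard families do not depend on the method, so a method may be tuned to them.

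### 6.1 One Sample per Step

**Theorem 6.1 (Consensus optimization).** On every game in $\mathcal G$, method (8) satisfies $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$. If $\xi_i(x^*)$ has a finite fourth moment, then also $\mathbb E\|x^k-x^*\|^4=O(1/k)$.

**Theorem 6.2 (Lower bound).**

(a) For every $\varepsilon>0$ there is a finite family in $\mathcal G$ such that every memoryless one-sample method satisfies, on at least one of its games,
$$\limsup_{k\to\infty}\ k^{1/2+\varepsilon}\,\mathbb E\|x^k-x^*\|^2=\infty .$$

(b) There is a finite family in $\mathcal G$, with noise of finite fourth moment, such that every memoryless one-sample method satisfies, on at least one of its games,
$$\limsup_{k\to\infty}\ k\,\mathbb E\|x^k-x^*\|^4>0 .$$

Both parts hold for every $\kappa>1$. Within Definition 3.2, no bias correction or schedule can replace the second sample.

### 6.2 Two or More Samples per Step

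Let $N=\tau k$ be the number of samples used. Put $\mathbf E_i=\mathbf J_i-\mathbf J$, and for independent samples $1,2$ let

$$
\chi=\mathbb E\big\langle \mathbf E_1^\top\xi_2(x^*),\,\mathbf E_2^\top\xi_1(x^*)\big\rangle .
$$

This number vanishes when $\mathbf J_i$ and $\xi_i(x^*)$ are uncorrelated.

**Theorem 6.3 (SHGD).** On every game in $\mathcal G$, method (9) satisfies

$$
\limsup_{k\to\infty}N\,\mathbb E\|x^k-x^*\|^2\le\frac{\sigma^2}{\mu^2}\Big(1+\frac{\kappa^2-1}{\tau-1}\Big)+\frac{\chi}{(\tau-1)\mu^4}\le\frac{\sigma^2}{\mu^2}\Big(1+2\,\frac{\kappa^2-1}{\tau-1}\Big).
$$

**Theorem 6.4 (Lower bound).** For all $\tau\ge2$ and $\varepsilon>0$ there is a finite family in $\mathcal G$, with $\chi\le\varepsilon\mu^2\sigma^2$ in every game, such that every memoryless $\tau$-sample method satisfies, on at least one of its games,

$$
\limsup_{k\to\infty}N\,\mathbb E\|x^k-x^*\|^2\ge(1-\varepsilon)\,\Gamma_\tau\,\frac{\sigma^2}{\mu^2}.
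$$

Take $\tau=2$. On this family the constant of SHGD is at most $(\kappa^2+\varepsilon)\sigma^2/\mu^2$, and the worst-case constant of every competitor is at least $(1-\varepsilon)\kappa^2\sigma^2/\mu^2$. So the extra variance of (2) is necessary, including its leading constant.

**Corollary 6.5.** Let $\mathfrak C_\tau$ be the infimum, over memoryless $\tau$-sample methods, of $\sup_{\mathcal G}\limsup_k\frac{\mu^2N}{\sigma^2}\mathbb E\|x^k-x^*\|^2$. Then $\mathfrak C_1=\infty$, $\ \kappa^2\le\mathfrak C_2\le2\kappa^2-1$, and for all $\tau\ge2$,

$$
\max\Big\{1,\frac{\kappa^2-1}{\tau-1}\Big\}\le\mathfrak C_\tau\le1+2\,\frac{\kappa^2-1}{\tau-1}.
$$

For $2\le\tau\le\kappa^2$, the best asymptotic error after $k$ steps is therefore of order $\kappa^2\sigma^2/(\mu^2\tau^2k)$. It improves with the *square* of the batch size. A method that can store samples can emulate any $\tau$, and $\mathfrak C_\tau\to1$ as $\tau\to\infty$. The loss is thus due entirely to the lack of memory.

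## 7 Conclusion and Extensions

For memoryless methods on bilinear games, a second sample doubles the convergence exponent, and the unbiased Hamiltonian estimator makes essentially the best use of it.

The hard games have continuous noise, but they also limit finite-sum guarantees that do not depend on the number $n$ of components. Draw $n$ components independently from a hard game and fix $k$. As $n\to\infty$, the solution, smallest singular value and noise level of the empirical game converge to those of the hard game. The first $k$ steps use distinct components with probability tending to one. By Fatou's lemma, an error bound that is uniform in $n$ and continuous in these parameters passes to the hard game.

Our lower bounds are asymptotic and concern infinitely many $k$, rather than one horizon fixed in advance. We do not know whether the $\varepsilon$ in Theorem 6.2(a) can be removed, and we have not determined $\mathfrak C_\tau$ exactly. It would also be interesting to know, in high dimension, how much auxiliary memory replaces one sample.

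## References

- Amari, S. and Kawanabe, M. Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli*, 1997.
- Baird, L. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- Balduzzi, D., Racanière, S., Martens, J., Foerster, J., Tuyls, K., and Graepel, T. The mechanics of n-player differentiable games. *ICML*, 2018.
- Bickel, P., Klaassen, C., Ritov, Y., and Wellner, J. *Efficient and Adaptive Estimation for Semiparametric Models*. 1993.
- Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. *COLT*, 2017.
- Chavdarova, T., Gidel, G., Fleuret, F., and Lacoste-Julien, S. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.
- Chung, K. L. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.
- Golowich, N., Pattathil, S., Daskalakis, C., and Ozdaglar, A. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
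- Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- Hsieh, Y.-G., Iutzeler, F., Malick, J., and Mertikopoulos, P. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. *NeurIPS*, 2020.
- *Last-iterate central limit theorems for stochastic extragradient with variable stepsize scaling in bilinear saddle-point optimization.* arXiv:2612.18494, 2026.
- Li, C. J., Yu, Y., Loizou, N., Gidel, G., Ma, Y., Le Roux, N., and Jordan, M. I. On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging. *AISTATS*, 2022.
- Loizou, N., Berard, H., Jolicoeur-Martineau, A., Vincent, P., Lacoste-Julien, S., and Mitliagkas, I. Stochastic Hamiltonian gradient methods for smooth games. *ICML*, 2020.
- Mescheder, L., Nowozin, S., and Geiger, A. The numerics of GANs. *NeurIPS*, 2017.
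- Mishchenko, K., Kovalev, D., Shulgin, E., Richtárik, P., and Malitsky, Y. Revisiting stochastic extragradient. *AISTATS*, 2020.
- Seifert, U. Stochastic thermodynamics, fluctuation theorems and molecular machines. *Rep. Prog. Phys.*, 2012.
- Shugart, H. and Altschuler, J. M. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- Sutton, R. S., et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.
- Touchette, H. and Lloyd, S. Information-theoretic limits of control. *Phys. Rev. Lett.*, 2000.
- Yoon, T. and Loizou, N. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182, 2026.

# Supplementary Material

Appendix A proves the two propositions, and Appendix B derives the theorems. Throughout,

$$
U(x)=\tfrac12\log(1+\|x\|^2),\qquad \psi(x)=\nabla U(x)=\frac{x}{1+\|x\|^2}.
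$$

The coordinates of $\psi$ are tame. So is $U$, because $\sqrt{1+\|x+h\|^2}\le(1+\|h\|)\sqrt{1+\|x\|^2}$.

## A Proofs of Main Propositions

### A.1 Proof of Proposition 4.1

(a) The density $q_\alpha(\omega|e)$ is a product of $\tau$ factors (4), evaluated at $w=y_j-a_je$. Up to a constant, $\log f(w)=-(\nu+2)U(w/\sqrt\nu)$. The logarithm of the bracket in (4) is bounded, with bounded derivatives. Both claims follow.

(b) Write $q_\eta=q_\eta(\omega|0)$ for $\eta=\pm$. Then

$$
\nabla_eq_\eta(\omega|0)=q_\eta\sum_ja_js(y_j),\qquad 
\partial_\zeta\, q_{(\eta,l,\zeta)}(\omega|0)\big|_{\zeta=0}=q_\eta\sum_j(a_j-\eta\rho)s_l(y_j).
$$

The density is a polynomial of degree at most $\tau$ in $\zeta$. Its derivative at $0$ is therefore a fixed linear combination of its values at our $\tau+1$ grid points. Hence, for every $\beta\in\mathbb R$, suitable vectors $c_\alpha$ give (6) with

$$
t=\sum_jW_j\,s(y_j),\qquad W_j=\rho\bar\eta+\beta(a_j-\rho\bar\eta),\qquad \bar\eta=\frac{q_+-q_-}{q_++q_-}.
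$$

Here $\bar\eta$ is the posterior mean of a uniform sign $\eta$ given $a_1,\dots,a_\tau$.

Under $q_\pm$, the $y_j$ are independent with density $f$, and independent of the $a_j$. Also, $W_j$ is odd in $(a_1,\dots,a_\tau)$. Therefore $\bar{\mathbb E}_\pm t=0$ and $\bar{\mathbb E}_\pm tt^\top\preceq\tau\,\mathbb EW_1^2\,\mathbf I$, where $\mathbb E$ refers to the mixture over $\eta$.

Let $Z=\mathbb E\bar\eta^2$. Since $\mathbb Ea_1\bar\eta=\mathbb Ea_1\eta=\rho$, we have $Z\ge\rho^2$, and

$$
\min_\beta\mathbb EW_1^2=\rho^2Z-\frac{\rho^4(1-Z)^2}{1-2\rho^2+\rho^2Z}=\frac{\rho^2(Z-\rho^2)}{(1-\rho^2)^2+\rho^2(Z-\rho^2)}. \tag{10}
$$

For $\tau=1$ we have $\bar\eta=\rho a_1$, so (10) is $0$ and $t=0$. For $\tau=2$ we have $\bar\eta=\rho(a_1+a_2)/(1+\rho^2a_1a_2)$, so $Z=2\rho^2/(1+\rho^2)$ and (10) equals $\rho^4$.

For general $\tau$, Bayes' rule shows that one more observation changes $1-\bar\eta^2$, in conditional expectation, to $(1-\bar\eta^2)(1-\rho^2)/(1-\rho^2\bar\eta^2)$. So $1-Z\ge(1-\rho^2)^\tau$, and $Z-\rho^2\le(\tau-1)\rho^2(1-\rho^2)$. Thus (10) is at most $\rho^2(\tau-1)/(\kappa^2-1)$. It is also at most $\rho^2$. ∎

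### A.2 Proof of Proposition 4.2

We bound the entropy that the error $e^k=x^k-x^*$ can lose in one step. All estimates are for large $k$, and constants do not depend on $k$ or $K$. In game $\alpha$,

$$
e^{k+1}=(1-\lambda_k)e^k-\lambda_kx^*_\alpha+\phi_k(\omega^k).
$$

**Step 1: preliminaries.** Given $\omega^0,\dots,\omega^{k-1}$, each $e^j$ with $j\le k$ equals $e^0\prod_{i<j}(1-\lambda_i)$ plus a known vector. By Proposition 4.1(a), the log-likelihood of these observations is $Ck$-Lipschitz in $e^0$. The prior is uniform on a disc, so the posterior density of $e^0$ has a bound that does not depend on the observations. Hence $e^k$ has a bounded density. For large $k$ its differential entropy $S_k^\alpha$ is therefore finite. The Gaussian maximum-entropy bound in $\mathbb R^2$ gives

$$
S_k^\alpha\le\log r_k+C. \tag{11}
$$

Once $r_k\le\frac12$, we have $\|e^k\|\le1$ with probability at least $\frac12$. By Proposition 4.1(a), every $G\ge0$ then satisfies

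$$
\bar{\mathbb E}_+G\le C\,\mathbb E_\alpha G(\omega^k)\qquad\text{for all }\alpha. \tag{12}
$$

In game $+$, $\phi_k(\omega^k)\to0$ in mean square. In game $\circ$, $\phi_k(\omega^k)-\lambda_k\theta\to0$ in mean square. By (12), both limits hold under the single law $q_+(\cdot|0)$. Hence $\lambda_k\to0$.

Let $z_k$ minimize $z\mapsto\mathbb E_+U(e^k-z)$, so that $\mathbb E_+\psi(e^k-z_k)=0$. From $U(x+y)\le2U(x)+2U(y)$ we get $U(z_k)\le4\,\mathbb E_+U(e^k)\le2r_k$. Thus $\|z_k\|\le C\sqrt{r_k}$.

Now fix $k$ and omit it where possible. Define the recentered step

$$
h(\omega)=z_k+\frac{\phi_k(\omega)-z_{k+1}}{1-\lambda},\qquad \hat e=e+h(\omega).
$$

The function $h$ is the same in all games, and

$$
e^{k+1}-z_{k+1}=(1-\lambda)(\hat e-z_k)-\lambda x^*_\alpha. \tag{13}
$$

Put $\vartheta=1-1/p$, so that $0<\vartheta<2/m<\frac12$. We measure errors by the finite quantities

$$
D=\min\{\|h\|,1\},\quad u=\bar{\mathbb E}_+D,\quad \mathcal U=\sum_\alpha\mathbb E_\alpha U(h),\quad \mathcal E=\sqrt r\,u+\min\{r\,\mathcal U^\vartheta,\,r'\}.
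$$

Since $D^2\le CU(h)$, both $\mathbb E_\alpha D^2$ and, by (12), $\bar{\mathbb E}_+D^2$ are at most $C\mathcal U$.

**Step 2: linearization.** Let $F$ be tame, let $z\in\{0,z_k\}$, and let $|G(\omega)|\le CD(\omega)$. We claim that

$$
\mathbb E_\alpha[F(\omega,\hat e-z)-F(\omega,e-z)]=\mathbb E_\alpha[F(\omega,h)-F(\omega,0)]+O(\mathcal E),\qquad 
\mathbb E_\alpha G=\bar{\mathbb E}_\alpha G+O(\mathcal E). \tag{14}
$$

The first claim uses the bound

$$
|F(\omega,x+h)-F(\omega,x)-F(\omega,h)+F(\omega,0)|\le C\log(1+\|x\|)\,D .
$$

For $\|h\|\ge1$ this follows from the logarithmic bound on increments. For $\|h\|\le1$, the derivative bounds give $C\|h\|\min\{\|x\|,1\}$, which is enough.

Now condition on $e$. If $\|e\|\le1$, then $|q_\alpha(\omega|e)-q_\alpha(\omega|0)|\le C\|e\|\,q_+(\omega|0)$. Both errors in (14) are then at most $C(\|e\|+\|z\|)u$, which contributes $O(\sqrt r\,u)$.

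If $\|e\|>1$, both errors are at most $C\log(1+\|e\|)\,(\mathbb E_\alpha[D|e]+u)$. By Cauchy–Schwarz and Proposition 4.1(a),

$$
\mathbb E_\alpha[D|e]+u\le C\min\big\{1,(\|e\|^m\mathcal U)^{1/2}\big\}\le C\min\big\{1,(\|e\|^m\mathcal U)^\vartheta\big\}.
$$

As $m\vartheta<2$, this case contributes $O(\min\{r',r\,\mathcal U^\vartheta\})$. This proves (14).

Tameness also gives $F(\omega,h)-F(\omega,0)=\langle\nabla F(\omega,0),\psi(h)\rangle+O(U(h))$. Since $\|\psi(h)\|\le D$, we conclude that

$$
\mathbb E_\alpha[F(\omega,\hat e)-F(\omega,e)]=\bar{\mathbb E}_\alpha\langle\nabla F(\omega,0),\psi(h)\rangle+O(\mathcal E+\mathcal U). \tag{15}
$$

**Step 3: the entropy balance.** Fix $\alpha\in\{+,-\}$, and let $\pi$ and $\hat\pi$ be the densities of $e$ and $\hat e$. The pair $(\hat e,\omega)$ has density

$$
P(x,\omega)=\pi(x-h(\omega))\,q_\alpha(\omega|x-h(\omega)).
$$

Compare it with $Q(x,\omega)=\hat\pi(x)q_\alpha(\omega|x)$, in which the observation is drawn afresh at $\hat e$. Let $\mathcal D_\alpha=\mathrm{KL}(P\|Q)\ge0$. Then

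$$
\mathcal D_\alpha=\mathbb E_\alpha\big[\log\pi(e)-\log\hat\pi(\hat e)\big]-\mathbb E_\alpha\big[\log q_\alpha(\omega|\hat e)-\log q_\alpha(\omega|e)\big].
$$

By (13), the entropy of $\hat e$ is $S^\alpha_{k+1}-2\log(1-\lambda)$. Applying (15) to $\log q_\alpha$ gives

$$
S^\alpha_{k+1}-S^\alpha_k=\mathcal D_\alpha+\int\langle\nabla_eq_\alpha(\omega|0),\psi(h)\rangle\,d\omega+O(\mathcal E+\mathcal U+\lambda). \tag{16}
$$

**Step 4: reacting to the sample produces entropy.** Let $v(\omega)\in\mathbb R^2$ be bounded, with $\bar{\mathbb E}_\alpha v=0$ and $\bar{\mathbb E}_\alpha vv^\top\preceq B\mathbf I$, where $B>0$. We claim that

$$
\big|\bar{\mathbb E}_\alpha\langle v,\psi(h)\rangle\big|\le\sqrt{2\mathcal D_\alpha\big((1+\delta)Br+C\mathcal U\big)}+C(\mathcal E+\mathcal U), \tag{17}
$$

where $C$ depends on $v$ only through $B$ and a bound on $\|v\|$.

For $\delta'\in(0,1]$, put

$$
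\tilde\psi(x)=\delta'\psi(x/\delta'),\qquad T(x)=\int v\,q_\alpha(\omega|x)\,d\omega,\qquad F(\omega,x)=\langle v(\omega)-T(x),\tilde\psi(x)\rangle .
$$

The first two derivatives of $q_\alpha$ are bounded by $Cq_\alpha$. So $F$ is bounded and tame, and $\nabla F(\omega,0)=v(\omega)$. By construction, $\mathbb E_QF=0$ and $\mathbb E_\alpha F(\omega,e)=0$. Hence (15) gives

$$
\mathbb E_PF-\mathbb E_QF=\bar{\mathbb E}_\alpha\langle v,\psi(h)\rangle+O(\mathcal E+\mathcal U).
$$

The classical inequality $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$ for $x\ge0$, familiar from the proof of Pinsker's inequality, and Cauchy–Schwarz yield

$$
(\mathbb E_PF-\mathbb E_QF)^2\le2\mathcal D_\alpha\big(\tfrac13\mathbb E_PF^2+\tfrac23\mathbb E_QF^2\big).
$$

With a constant $C_0$ independent of $\delta'$,

$$
\int F(\omega,x)^2q_\alpha(\omega|x)\,d\omega\le(B+C_0\|x\|)\,\|\tilde\psi(x)\|^2\le(B+C_0\delta')\min\{\|x\|^2,1\}.
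$$

Moreover, $\min\{\|\hat e\|,1\}\le\|e\|+D$ and $|F(\omega,\hat e)-F(\omega,e)|\le CD$. So both $(\mathbb E_QF^2)^{1/2}$ and $(\mathbb E_PF^2)^{1/2}$ are at most $\sqrt{(B+C_0\delta')r}+C\sqrt{\mathcal U}$. Choosing $\delta'$ small and using Young's inequality proves (17).

**Step 5: controlling the accumulated errors.** Consider the bounded sequences

$$
M^\alpha_k=\mathbb E_\alpha\psi(e^k-z_k),\qquad V_k=\sum_\alpha\mathbb E_\alpha U(e^k-z_k).
$$

Let $y=\hat e-z_k$. By (13), $\mathbb E_\alpha\|y\|\to0$. Replacing $y$ by $(1-\lambda)y-\lambda x^*_\alpha$ changes $U$ by $O(\lambda(1+\|y\|))$. It changes $\psi$ by $-\lambda x_\alpha^*+O(\lambda(\|y\|+\lambda))$. Together with (14), this gives

$$
M^\alpha_{k+1}-M^\alpha_k=\bar{\mathbb E}_\alpha\psi(h)-\lambda x^*_\alpha+O(\mathcal E)+o(\lambda),\qquad 
V_{k+1}-V_k=\mathcal U+O(\mathcal E+\lambda). \tag{18}
$$

Since $M^+_k=0$ for all $k$,

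$$
\bar{\mathbb E}_+\psi(h)=O(\mathcal E)+o(\lambda). \tag{19}
$$

Since $q_\circ=q_+$, it follows that $\langle\theta,M_k^\circ-M_{k+1}^\circ\rangle\ge\lambda/2-C\mathcal E$. Sum this inequality and the second part of (18) over $k_0\le k<K$. The left sides telescope, so

$$
\sum(\lambda+\mathcal U)\le C+C\sum\mathcal E. \tag{20}
$$

Next let $n=h/\|h\|$, with $n=0$ where $h=0$. Apply (17) in game $+$ with $v=n-\bar{\mathbb E}_+n$ and $B=1$. Using (19) and $D\le\|\psi(h)\|+CU(h)$, we obtain

$$
u\le C\sqrt{\mathcal D_+(r+\mathcal U)}+C(\mathcal E+\mathcal U+\lambda).
$$

Therefore

$$
\mathcal E\le Cr\sqrt{\mathcal D_+}+C\sqrt r\,(\mathcal D_++\mathcal E+\mathcal U+\lambda)+\min\{r\,\mathcal U^\vartheta,r'\}.
$$

Fix a small $\epsilon>0$. We have $r\to0$, $\ r^2\le\min\{r^p,r'\}$ and $1/(1-\vartheta)=p$. For all large $k$, Young's inequality thus gives

$$
\mathcal E\le\epsilon(\mathcal D_++\mathcal U+\lambda)+C_\epsilon\min\{r^p,r'\}.
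$$

Enlarge $k_0$ accordingly and combine this with (20). With $C$ independent of $\epsilon$,

$$
\sum(\mathcal E+\mathcal U+\lambda)\le C+C\epsilon\sum\mathcal D_++C_\epsilon\sum\min\{r^p,r'\}. \tag{21}
$$

**Step 6: conclusion.** Let $\Psi_k=\frac12(S_k^++S_k^-)+\sum_\alpha\langle c_\alpha,M_k^\alpha\rangle$. By (16), (18) and identity (6),

$$
\Psi_{k+1}-\Psi_k=\frac12\sum_\pm\Big[\mathcal D_\pm+\bar{\mathbb E}_\pm\langle t,\psi(h)\rangle\Big]+O(\mathcal E+\mathcal U+\lambda).
$$

If $\tau=1$, then $t=0$. Otherwise apply (17) with $v=t$ and $B=\mathcal I_\tau$, and use $\sqrt{2\mathcal DX}\le\frac{\mathcal D}{1+\delta}+\frac{1+\delta}2X$. In both cases,

$$
\Psi_{k+1}-\Psi_k\ge\frac{\delta}{2(1+\delta)}\mathcal D_+-\frac{(1+\delta)^2}{2}\,\mathcal I_\tau\, r-C(\mathcal E+\mathcal U+\lambda).
$$

Sum over $k_0\le k<K$ and insert (21). Choose $\epsilon$ so small that the coefficient of $\sum\mathcal D_+$ stays nonnegative. The value $\Psi_{k_0}$ is finite, and $\Psi_K\le\log r_K+C$ by (11). Renaming $\delta$ gives (7). ∎

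## B Proofs of Main Theorems

The upper bounds use the following form of the lemma of Chung (1954). Let $c>b>0$ and $B\ge0$. If a nonnegative sequence satisfies

$$
u_{k+1}\le\Big(1-\frac{c+o(1)}k\Big)u_k+\frac{B+o(1)}{k^{1+b}},
$$

then $\limsup_k k^bu_k\le B/(c-b)$.

### B.1 Proof of Theorem 6.1

Let $\mathbf Q=\mathbb E\mathbf J_i^\top\mathbf J_i\succeq\mu^2\mathbf I$ and $\bar c=\mathbb E\mathbf J_i^\top\xi_i(x^*)$. Set $y^k=x^k-x^*+\beta_k\mathbf J^{-1}\bar c$. Both $\gamma_k\beta_k^2$ and $\beta_{k+1}-\beta_k$ are $O(k^{-5/4})$, so

$$
y^{k+1}=(\mathbf I-\gamma_k\mathbf J-\gamma_k\beta_k\mathbf Q)y^k+O(k^{-5/4})+n^k .
$$

The $O(\cdot)$ term is deterministic, and the noise $n^k$ has conditional mean zero. Since $\mathbf J$ is skew-symmetric,

$$
\|\mathbf I-\gamma_k\mathbf J-\gamma_k\beta_k\mathbf Q\|^2\le1-\frac2{k+1}+O(k^{-3/2}).
$$

Let $\|\cdot\|_p$ be the $L^p$ norm, with $p=2$, or $p=4$ when the fourth moment is finite. Then $\|n^k\|_p\le C\gamma_k(1+\|y^k\|_p)$.

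If $\mathbb E[Y|X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+4\|Y\|_p^2$. This is clear for $p=2$. For $p=4$ it follows from

$$
\mathbb E\|X+Y\|^4\le\mathbb E\big[\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4\big].
$$

Treat the deterministic term by Young's inequality with weight $1/k$. Then $u_k=\|y^k\|_p^2$ satisfies

$$
u_{k+1}\le\Big(1-\frac{1+o(1)}k\Big)u_k+Ck^{-3/2}.
$$

Chung's lemma gives $u_k=O(k^{-1/2})$. Since $\beta_k=O(k^{-1/4})$, both claims follow. ∎

### B.2 Proof of Theorem 6.2

Here $\mathcal I_1=0$ and $m=\nu+2$.

(a) Choose $\nu>2$ close enough to $2$ that some $p\in(1,(\nu+2)/\nu)$ satisfies $p(\frac12+\varepsilon)>1$. If the claim failed on every game of $\mathcal A$, then $r_k=O(k^{-1/2-\varepsilon})$. The right side of (7) would stay bounded while the left side diverges.

(b) Take $\nu=5$. If the claim failed on every game, then $kr_k'\to0$, and $r_K\le K^{-1/2}$ for large $K$. Inequality (7) would give $\frac12\log K\le o(\log K)$. ∎

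### B.3 Proof of Theorem 6.3

Let $\mathbf H=\mathbf J^\top\mathbf J\succeq\mu^2\mathbf I$. The estimator in (9) equals $\mathbf He^k+n^k$, where $n^k$ has conditional mean zero. Its value at the solution is

$$
n^*=\frac1\tau\sum_j\mathbf J^\top\xi_j(x^*)+\frac1{\tau(\tau-1)}\sum_{i<j}\big[\mathbf E_i^\top\xi_j(x^*)+\mathbf E_j^\top\xi_i(x^*)\big],
$$

and $\|n^k-n^*\|\le C\|e^k\|$ for the same batch. A first application of Chung's lemma gives $\mathbb E\|e^k\|^2=O(1/k)$.

Let $v$ be a unit eigenvector of $\mathbf H$ with eigenvalue $\beta\mu^2$, where $\beta\ge1$. Then

$$
\mathbb E\langle v,e^{k+1}\rangle^2=(1-\gamma_k\beta\mu^2)^2\,\mathbb E\langle v,e^k\rangle^2+\gamma_k^2\big(\mathbb E\langle v,n^*\rangle^2+o(1)\big).
$$

Apply Chung's lemma again, use $2\beta-1\ge\beta$, and sum over an orthonormal eigenbasis. This gives

$$
\limsup_k\ k\,\mathbb E\|e^k\|^2\le\mu^{-2}\,\mathbb E\langle n^*,\mathbf H^{-1}n^*\rangle .
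$$

Each pair term of $n^*$ has mean zero given either of its two samples, so all the terms are uncorrelated. We have $\mathbf J\mathbf H^{-1}\mathbf J^\top=\mathbf I$ and $\mathbb E\,\mathbf E_i\mathbf E_i^\top\preceq(L^2-\mu^2)\mathbf I$. Therefore

$$
\mathbb E\langle n^*,\mathbf H^{-1}n^*\rangle\le\frac{\sigma^2}\tau+\frac{(L^2-\mu^2)\sigma^2+\chi}{\tau(\tau-1)\mu^2}.
$$

Multiplying by $\tau/\mu^2$ gives the first bound. The second follows from $\chi\le(L^2-\mu^2)\sigma^2$, which is Cauchy–Schwarz. ∎

### B.4 Proof of Theorem 6.4 and Corollary 6.5

In the normalized family, $\mu=\rho$ and $\sigma^2=2\nu/(\nu-2)$. Choose $\nu>2$ with $2/\nu\le\varepsilon$. By (5),

$$
\chi=\|\mathbb E(a-\eta\rho)w\|^2\le\zeta_0^2,
$$

so a small $\zeta_0$ ensures $\chi\le\varepsilon\mu^2\sigma^2$.

Let $\Lambda=\limsup_k kr_k$. Since $\mathcal A$ is finite, one game attains this limit superior. If $\Lambda=\infty$ we are done. Otherwise $\sum_{k\ge k_0} r_k^p<\infty$ and $\log(1/r_K)\ge\log K-C$. Divide (7) by $\log K$, let $K\to\infty$, and then let $\delta\to0$. This gives $\Lambda\ge2/\mathcal I_\tau$, and hence

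$$
\tau\Lambda\ge\frac{2\Gamma_\tau}{\rho^2}=\Big(1-\frac2\nu\Big)\Gamma_\tau\frac{\sigma^2}{\mu^2}\ge(1-\varepsilon)\,\Gamma_\tau\frac{\sigma^2}{\mu^2}.
$$

This proves Theorem 6.4. Corollary 6.5 follows from Theorem 6.2(a), Theorem 6.3, and Theorem 6.4 with $\varepsilon\to0$. ∎
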